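# An Algorithm to Learn Multiply Connected Networks with Hidden Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence relations among observed variables usually do not determine the number and location of the hidden variables in a causal diagram. Sepehr and Materassi showed that they do when the diagram is a polytree whose hidden nodes satisfy certain degree conditions. In this article, we prove that the same degree conditions characterize exact recovery in a much larger class of directed acyclic graphs. We require that every cycle of the skeleton contain at least four nodes that are visible or colliders, together with a maximality condition. There is no bound on degrees, treewidth or the depth of the hidden nodes, and no parametric assumption. If every cycle also has at least three colliders, then maximality is automatic and our algorithm needs at most $5\binom n2$ tests on $n$ visible nodes, each involving at most three variables. This number is optimal within a factor of five even for polytrees, where the earlier algorithm can use a cubic number of tests. We also show that neither of the constants four and three can be lowered, and that maximality cannot be dropped.

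## 1 Introduction

When some variables of a Directed Acyclic Graph (DAG) are unmeasured, ancestral graphs summarize the independence relations among the others, but leave the arrangement of the hidden nodes open [2, 3]. Methods that recover this arrangement typically need more than independence relations. They use additive distances or discrepancies on trees and polytrees [4, 5], large girth with correlation decay [6], rank constraints in linear models [7], or restrictions on nonlinear mechanisms [8]. Marginal dependences can always be explained by covering the dependence graph with cliques of hidden causes [9, 10], but the explanation need not be unique, and minimizing the number of hidden nodes is NP-hard [9]. Some networks whose skeleton has cycles can be learned efficiently, even from low order tests, when all nodes are visible [12, 13]. The closest result to ours, and to our knowledge the strongest of its kind, is due to Sepehr and Materassi [1]. It states that a latent polytree can be recovered from third order statistics if and only if its hidden nodes satisfy three degree conditions.

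This article removes the polytree assumption from that theorem. We introduce *admissible* networks, which include all latent polytrees, all triangle-free DAGs without hidden nodes, and networks with quadratically many hidden nodes. Every admissible network is equivalent to one that satisfies the degree conditions of [1]. We prove that the pattern of the latter is unique, and we recover it. In particular, a minimal polytree is identified even when it is not known in advance to be a polytree. For a subclass that still contains all polytrees and has unbounded treewidth, $O(n^2)$ tests on at most three variables suffice, and we prove a matching lower bound.

Several ingredients come from earlier work. The degree conditions, and the idea of locating hidden nodes from overlaps among sets of visible descendants, are from [1]. Cliques are used as evidence of hidden causes in [9, 10, 11]. Task 3 below adapts the usual collider rule [3, 14], the reductions of hidden nodes follow [1, 15], and Task 1 uses the move-to-front rule [16]. Ordering intersections by inclusion, as in Tasks 4 and 5, is familiar from concept lattices [19].

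## 2 Preliminaries, Assumptions and Problem Definition

We begin with the graphical terminology.

**Definition 1** (Latent network). *A latent network is a finite DAG $G=(V,L,\vec E)$ whose nodes are partitioned into visible nodes $V$ and hidden nodes $L$. We write $n=|V|$.*

Walks, paths and cycles ignore the orientation of the edges. Walks may repeat nodes, while paths and cycles may not. All nodes of a cycle count as inner nodes. An inner node is a *collider* if its two edges on the walk point to it, and a *fork* if both point away. A *trek* is a path without colliders. It consists of two directed paths, possibly trivial, leaving a node called its *top*. Every node is its own ancestor. A polytree is a network without cycles, and we allow it to be disconnected.

**Definition 2** (Independence statements and equivalence). *A walk is active given $Z\subseteq V$ if every occurrence of a collider is in $Z$ and every other occurrence of an inner node is outside $Z$. For distinct $a,b\in V\setminus Z$, we write $\mathcal I(a,Z,b)$, and call $Z$ a separator of $a$ and $b$, if no active walk joins them. Two networks with the same visible nodes are equivalent if they satisfy the same statements $\mathcal I(a,Z,b)$.*

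This is the walk form of $d$-separation [17]. In the equivalent path form, a path is open if each of its colliders has a descendant in $Z$ and none of its other inner nodes is in $Z$. Two sets are separated when each node of one is separated from each node of the other. As in [1], we assume faithfulness and exact tests, so a test reveals whether a given statement holds.

**Definition 3** (Corner, link and link graph). *A corner of a path or cycle is an inner node that is visible or a collider. A path without corners is plain. A link is a plain path between two distinct visible nodes. The link graph $M$ is the undirected graph on $V$ in which linked nodes are adjacent.*

A link is active given any set, so linked nodes have no separator. We can now define the networks that we study.

**Definition 4** (Admissible network and single-trek network). *A latent network is admissible if*

- *(A) every cycle has at least four corners, and*
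- *(B) every two visible nodes that are not linked have a separator.*

*It is a single-trek network if it satisfies (A) and every cycle has at least three colliders.*

Condition (B) is the analogue of maximality for ancestral graphs [2]. It can often be verified by inspecting the cycles.

**Proposition 5.** *If every cycle with at most two colliders has a visible fork, then (B) holds.*

Hence

$$\text{latent polytrees}\ \subset\ \text{single-trek networks}\ \subset\ \text{admissible networks},$$

and every triangle-free DAG without hidden nodes is admissible. The next definition gives the degree conditions stated in the introduction of [1].

**Definition 6** (Minimal network). *A latent network is minimal if, for every hidden node $h$:*

1. *$h$ has two or more children;*
2. *a sole parent of $h$ is visible;*
3. *if $h$ has degree two, then both of its children have indegree at least two.*

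For example, take a triangle-free graph on $V$ of minimum degree at least two, and replace every edge by a hidden common parent. The result is a minimal single-trek network. Such networks can have $\lfloor n^2/4\rfloor$ hidden nodes and treewidth linear in $n$.

Our algorithm treats two kinds of hidden nodes differently.

**Definition 7** (Hubs, junctions and expansion). *In a minimal network $G^*$, a hidden node is a hub if it has at most one parent, and a junction otherwise. The expansion $G^+$ is obtained by replacing every edge $u\to x$, where $u$ is visible and $x$ is not a hub, with $u\to s\to x$ for a new hub $s$.*

**Definition 8** (Pattern). *The pattern of a network is its skeleton with the edges of the v-structures oriented. Patterns are compared up to renaming of the hidden nodes.*

Two DAGs on the same nodes have the same $d$-separations if and only if they have the same pattern [14]. Further compelled orientations can be added by the rules in [18]. Under (A) there are no triangles, so an edge is oriented in the pattern exactly when its head has at least two parents.

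**Problem Formulation.** Let the distribution of the visible variables be faithful to an unknown admissible network $G$. Using independence tests on $V$, find the pattern of a minimal admissible network equivalent to $G$. If $G$ is minimal, find the pattern of $G$ itself.

## 3 An Algorithm to Reconstruct Minimal Admissible Networks

The algorithm has five tasks:

1. Determine the link graph and a separator for each pair that is not linked;
2. Determine the maximal cliques of the link graph (recover the hubs);
3. Determine the hubs above each visible node;
4. Intersect these sets of hubs (recover the junctions);
5. Obtain the pattern (recover the edges and their orientations).

Together they give our main result. All proofs are in the Supplementary Material.

**Theorem 9.** *Let $G$ be an admissible network with $n$ visible nodes.*

- *(a) $G$ is equivalent to a minimal admissible network $G^*$. All such networks have the same pattern. Every non-minimal admissible network equivalent to $G$ has more hidden nodes than $G^*$.*
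- *(b) Tasks 1–5 output the pattern of $G^*$. Tasks 2–5 perform no tests and take time polynomial in $n$.*
- *(c) If $G$ is a single-trek network, the whole algorithm takes polynomial time and uses at most $5\binom n2$ tests, all with $|Z|\le 1$.*
- *(d) Fix finite state spaces for the visible nodes, and allow arbitrary finite state spaces for the hidden nodes. Then equivalent admissible networks generate the same set of distributions on $V$.*

We illustrate the tasks on the network with $V=\{a,b,c,d,w\}$, $L=\{r_1,r_2,j\}$ and edges

$$a\leftarrow r_1\to j\leftarrow r_2\to b,\qquad c\leftarrow j\to d,\qquad a\leftarrow w\to b. \tag{1}$$

Its only cycle has the colliders $a,j,b$ and the additional corner $w$. It is a minimal single-trek network and is not a polytree.

### 3.1 Task 1: Determine the link graph and the separators

In an admissible network, two visible nodes are linked if and only if they have no separator. Thus exhaustive search finds $M$ and a separator $Z_{ab}$ for each nonadjacent pair. If separators of size at most $k$ are known to suffice, this takes $O(n^{k+2})$ tests.

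For single-trek networks we use the faster Algorithm 1. For each $w$, it groups the nodes that depend on $w$ according to the direction in which their treks leave $w$.

---

**Algorithm 1** Link Graph Algorithm

**Input** the set $V$ and access to independence tests
**Output** the graph $M$ and the separators $Z_{xy}$

1. Test $\mathcal I(x,\emptyset,y)$ for all pairs. Set $N(w):=\{x\ne w:\neg\mathcal I(x,\emptyset,w)\}$.
2. For each $w\in V$, start an empty list of classes and process the nodes $x\in N(w)$ one at a time:
   - Scan the list from the front, comparing $x$ with one member $y$ of each class. Stop at the first class for which $\mathcal I(x,\emptyset,y)$ or $\neg\mathcal I(x,w,y)$ holds, and put $x$ in it.
   - If there is no such class, create the class $\{x\}$.
   - Move the class of $x$ to the front.
3. Set $Z_{xy}:=\emptyset$ if $\mathcal I(x,\emptyset,y)$. Set $Z_{xy}:=\{w\}$ if $x$ and $y$ lie in different classes of some $N(w)$.
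4. Join all remaining pairs in $M$.

---

**Theorem 10.** *For a single-trek network, Algorithm 1 outputs the link graph and a separator of each nonadjacent pair. It uses at most $\binom n2+4D$ tests, where $D\le\binom n2$ is the number of marginally dependent pairs.*

In (1), the nonadjacent pairs have $Z_{ab}=\{w\}$ and $Z_{wc}=Z_{wd}=\emptyset$.

### 3.2 Task 2: Determine the maximal cliques of the link graph (recover the hubs)

For Tasks 2–5, fix a minimal admissible network $G^*$ and work in its expansion $G^+$. For a hidden node $h$, write $h\leadsto x$ if there is a directed path from $h$ to $x$, possibly trivial, with no visible inner node. Define the *signature* of a node $x$ and the *clique* of a hub $s$ by

$$S(x):=\{s\text{ a hub}: s\leadsto x\},\qquad K_s:=\{v\in V:s\leadsto v\}\cup \mathrm{pa}(s).$$

Let $M[a]$ consist of $a$ and its neighbors in $M$.

**Theorem 11.** *The map $s\mapsto K_s$ is a bijection from the hubs of $G^+$ to the maximal cliques of $M$ with at least two nodes. These cliques are exactly those sets $M[a]\cap M[b]$, with $a$ and $b$ adjacent, that are complete in $M$.*

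Task 2 lists these sets and creates a hub for each. In (1), the cliques are $K_1=\{a,c,d\}$, $K_2=\{b,c,d\}$, $K_3=\{w,a\}$ and $K_4=\{w,b\}$.

### 3.3 Task 3: Determine the hubs above each visible node

A member of $K_s$ may be a descendant of $s$ or its parent. The separators resolve this ambiguity whenever it affects the pattern. Start with $\Sigma(v):=\emptyset$ for all $v\in V$. For every two distinct hubs $s,t$, choose distinct nodes $a\in K_s$ and $b\in K_t$ that are nonadjacent in $M$. Add $s$ and $t$ to $\Sigma(v)$ for every $v\in (K_s\cap K_t)\setminus Z_{ab}$.

**Theorem 12.** *Such nodes $a,b$ always exist. For any choice of them, the result is $\Sigma(v)=S(v)$ if $|S(v)|\ge2$, and $\Sigma(v)=\emptyset$ otherwise.*

In (1), we obtain $\Sigma(a)=\{1,3\}$, $\Sigma(b)=\{2,4\}$, $\Sigma(c)=\Sigma(d)=\{1,2\}$ and $\Sigma(w)=\emptyset$.

### 3.4 Task 4: Intersect the signatures (recover the junctions)

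Every junction is revealed by a pair of visible nodes, however far it lies from them.

**Theorem 13.** *Distinct hidden nodes of $G^+$ have distinct signatures. The signatures of the junctions are exactly the sets $\Sigma(u)\cap\Sigma(v)$, with $u\ne v$ visible, that have at least two elements.*

Task 4 creates one junction for each such set. In (1), the only one is $\{1,2\}$, which reveals $j$.

### 3.5 Task 5: Obtain the pattern (recover the edges and their orientations)

The signatures of all hidden nodes are now known, since $S(s)=\{s\}$ for a hub. Algorithm 2 reads the edges from their inclusions and then undoes the expansion.

---

**Algorithm 2** Pattern Assembly Algorithm

**Input** the cliques $K_s$, the sets $\Sigma(v)$ and the signatures of the hidden nodes
**Output** a partially directed graph

1. For each $x$ that is a junction or a visible node with $\Sigma(x)\neq\emptyset$, consider the hidden nodes $h\ne x$ with $S(h)\subseteq S(x)$. Add $h\to x$ for those whose signatures are maximal under inclusion.
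2. Add $v-s$ whenever $v\in K_s$ and $s\notin\Sigma(v)$.
3. Remove the orientation of every edge whose head has only one incoming edge.
4. Delete every hub $s$ of degree two that has an undirected edge, replacing $u-s-x$ by $u-x$, and $u-s\to x$ by $u\to x$.

---

**Theorem 14.** *Algorithm 2 outputs the pattern of $G^*$.*

In (1), hubs 1 and 2 become $r_1$ and $r_2$, while Step 4 replaces hubs 3 and 4 by $w\to a$ and $w\to b$.

## 4 Conclusions and Discussion

The degree conditions of [1] characterize exact recovery throughout the class of admissible networks. When they fail, the algorithm returns the unique pattern with the fewest hidden nodes in that class. By Theorem 9(d), the network it represents can reproduce the entire visible distribution, so no other observational test could reject it without further assumptions. The last theorem shows that the hypotheses and the number of tests are sharp.

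**Theorem 15.**

- *(a) Four corners cannot be replaced by three. There is a minimal network satisfying (B), whose only cycle has three colliders, that is equivalent to a minimal polytree.*
- *(b) Condition (B) cannot be dropped. There is a minimal network satisfying (A) that is equivalent to a minimal admissible network with a different pattern.*
- *(c) Three colliders cannot be replaced by two in Theorem 9(c). For every $k\ge1$, there are two minimal admissible networks with different patterns, in which every cycle has two colliders, that agree on all statements with $|Z|\le k$.*
- *(d) For $n\ge4$, every deterministic algorithm that recovers all minimal latent polytrees needs $\binom n2$ tests in the worst case, even if it may test arbitrary disjoint sets of variables. A randomized algorithm with success probability at least $2/3$ needs $\frac13\binom n2$ tests in expectation.*

For comparison, on a fully visible directed path, the terminal node checks in Algorithm 5 of [1] alone involve $\sum_{m=3}^n\binom{m-1}2=\binom n3$ distinct tests.

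Our uniqueness statement is relative to the admissible class, and Theorem 15(a) shows that some restriction is unavoidable. For general admissible networks we do not claim a polynomial bound for Task 1. As in [1], the effect of errors in the tests is not addressed.

---

# Supplementary Material

## 5.1 Preliminaries

A walk without colliders consists of two directed paths leaving a common node. Cutting them at their last common node gives a trek with the same endpoints that uses only edges of the walk. We say that the walk *contains* this trek.

**Lemma 16.** *Under (A), two nodes are joined by at most one plain path. In a single-trek network, they are joined by at most one trek.*

*Proof.* Let $P\ne Q$ be paths with the same endpoints. Let $x$ be the last node of their common initial segment, and let $y$ be the first node of $P$ after $x$ that lies on $Q$. The two segments from $x$ to $y$ form a cycle. If $P$ and $Q$ are plain, only $x$ and $y$ can be corners of this cycle. If they are treks, only $x$ and $y$ can be colliders. Each case contradicts the corresponding hypothesis. □

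For distinct visible nodes, write $u\Rightarrow v$ if some link is directed from $u$ to $v$. Write $u\Leftrightarrow v$ if some link between them has a hidden top, or equivalently if $h\leadsto u$ and $h\leadsto v$ for some hidden $h$. The next lemma is the standard property of latent projections (see [15]).

**Lemma 17.** *A shortest active walk between two visible nodes is a concatenation of links and meets its endpoints only at its ends. Consequently, networks with the same relations $\Rightarrow$ and $\Leftrightarrow$ are equivalent.*

*Proof.* If an endpoint occurred twice, we could shorten the walk. Cut the walk at its visible nodes. The pieces have no colliders. A piece from $v$ back to $v$ points to $v$ at both ends, by acyclicity. Its two neighboring edges then both point to $v$ if $v\in Z$, and both point away otherwise. Deleting the piece would therefore leave an active walk, so there is no such piece.

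Every other piece contains a link with the same first and last edges, and so equals that link. Finally, replacing each link by a link of the same type in the other network gives an active walk there. □

### 5.1.1 Proof of Proposition 5

We first show that

$$x\Leftrightarrow y\ \text{ implies that $x$ is not an ancestor of $y$.} \tag{2}$$

Let $h$ be the hidden top of the link. By acyclicity, a directed path from $x$ to $y$ would first return to the link at a node $z\neq h$ on the side of $y$. This gives a cycle whose only collider is $z$ and whose only fork is $h$, contrary to the hypothesis.

Let $u,v$ be visible and not linked, and let $Z$ consist of the visible ancestors of $u$ or $v$, other than $u$ and $v$. Suppose that some walk between them is active given $Z$, and take a shortest one. Every node of a walk is an ancestor of an endpoint or of a collider. Hence all visible inner nodes belong to $Z$ and are colliders. There is at least one, since $u$ and $v$ are not linked. Let $q$ be the first and $q'$ the last.

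By Lemma 17, $u\Rightarrow q$ or $u\Leftrightarrow q$. By acyclicity and (2), $q$ is not an ancestor of $u$, so it is an ancestor of $v$. Symmetrically, $q'$ is an ancestor of $u$ and not of $v$. The relation $u\Rightarrow q$ would make $q'$ an ancestor of $v$. Therefore $u\Leftrightarrow q$ through a link with hidden top $h$. Symmetrically, $v\Leftrightarrow q'$ through a link with hidden top $h'$.

Let $\alpha$ be the part of the first link from $h$ to $u$. Let $\beta$ be its part from $h$ to $q$, continued by a directed path to $v$. Define $\alpha'$ from $h'$ to $v$, and $\beta'$ from $h'$ through $q'$ to $u$, in the same way. Then:

- $\alpha\cap\beta=\{h\}$, because $q$ is not an ancestor of $u$. Similarly, $\alpha'\cap\beta'=\{h'\}$.
- $\alpha\cap\alpha'=\emptyset$, because a common node would be hidden and would give $u\Leftrightarrow v$.
- $\beta\cap\beta'=\emptyset$. A common node $z$ would be an ancestor of both $u$ and $v$, so it would strictly precede $q$ on $\beta$ and $q'$ on $\beta'$. Then $h\leadsto z\leadsto q'$, so $q'\Leftrightarrow u$, contradicting (2).

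Let $a$ be the first node of $\alpha$ on $\beta'$, and let $b$ be the first node of $\alpha'$ on $\beta$. The four segments from $h$ and $h'$ to $a$ and $b$ form a cycle. Its colliders are $a,b$ and its forks are the hidden nodes $h,h'$. This contradicts the hypothesis, so $Z$ is a separator. □

## 5.2 Task 1: Determine the link graph and the separators

Let $G$ be a single-trek network. A visible node $x\neq w$ belongs to $N(w)$ exactly when a trek joins $w$ to $x$, and this trek is unique. Say that $x$ has *type* $0$ at $w$ if the first edge of the trek points to $w$, and type $c$ if that edge is $w\to c$.

**Lemma 18.** *For distinct $x,y\in N(w)$, the following are equivalent:*

1. *$x$ and $y$ have different types at $w$;*
2. *$w$ is an inner node of a trek between $x$ and $y$;*
3. *$\neg\mathcal I(x,\emptyset,y)$ and $\mathcal I(x,w,y)$.*

*Proof.* Assume 1 and concatenate the two treks at $w$. The resulting walk has no collider and never uses the same edge twice in succession. If it repeated a node, a shortest closed subwalk would be a cycle with at most one collider. So it is a trek, and 2 holds. Conversely, under 2 the two halves of the trek leave $w$ along distinct edges that do not both point to $w$, which gives 1.

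Assume 1 and 2. Then $\neg\mathcal I(x,\emptyset,y)$. Suppose that a walk from $x$ to $y$ is active given $\{w\}$. If it avoids $w$, it contains a trek avoiding $w$, contrary to Lemma 16. Otherwise, its part up to the first occurrence of $w$ has no collider and ends with an edge into $w$. This part contains a trek with the same last edge, so $x$ has type $0$. By symmetry $y$ has type $0$, contrary to 1. Hence 3 holds.

Finally, under 3 there is a trek between $x$ and $y$, and it must pass through $w$. This is 2. □

### 5.2.1 Proof of Theorem 10

By Lemma 18, the classes built for $w$ are the types at $w$. If two visible nodes are not linked, either no trek joins them or their trek has a visible inner node. In both cases Step 3 assigns them a set. Every assigned set is a separator, so no linked pair receives one. This proves correctness.

Each comparison in Step 2 costs at most one new test. Let $A\le D$ be the number of visible pairs whose trek is a directed path. Then $A$ is also the number of ordered pairs $(w,x)$ such that $x$ has nonzero type at $w$. We count, over all $w$, the comparisons of a new node $x$ with an earlier node $y$.

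- *Equal types.* There is at most one such comparison for each $(w,x)$, giving at most $2D$.
- *Distinct nonzero types.* Here $w$ is an inner node and the top of the trek between $x$ and $y$. So $\{x,y\}$ determines $w$ and is counted at most once. This gives at most $D-A$.
- *Only $y$ has type $0$.* There is at most one such comparison for each $(w,x)$, giving at most $A$.
- *Only $x$ has type $0$.* The class of $y$ precedes class $0$, or class $0$ does not yet exist. Hence the class of $y$ has received a member since the last insertion of a node of type $0$, or since the start. Charge the comparison to that member. For fixed $w$, a member is charged only by the next node of type $0$, and only once. This gives at most $A$.

The total is at most $3D+A\le4D$. Step 1 adds $\binom n2$ tests. □

## 5.3 Task 2: Determine the maximal cliques of the link graph

The nodes inserted in Definition 7 subdivide edges and are never corners. Thus $G^+$ satisfies (A), and it has the same link graph and separators as $G^*$. Minimality and the construction also give the following properties.

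- (E1) Every child of a visible node is a hub, and no hub has a hidden parent.
- (E2) Every hub has a child and has degree at least two. Every junction has at least two parents and at least two children.

By (E1), the parents of a junction are hidden. Moving to parents from any hidden node $h$ therefore leads to a hub, so $S(h)\neq\emptyset$.

For a hub $s$, let $T_s$ be the union of all the paths $s\leadsto x$, together with the edge into $s$ if there is one. These paths are plain, so Lemma 16 and acyclicity show that $T_s$ is a tree in which each node has at most one incoming edge. By (E2), its leaves are exactly its visible nodes, which form $K_s$. Consequently **every path in $T_s$ is plain**. By (E1), $s$ is the only hub in $T_s$.

### 5.3.1 Proof of Theorem 11

*The sets $K_s$ are pairwise incomparable cliques.* Any two leaves of $T_s$ are linked. Since $s$ has degree at least two, there are leaves $a_s,b_s$ whose link passes through $s$. If both belong to $K_t$, their unique link lies in $T_t$, and so $t=s$.

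*Every link lies in some $T_s$.* If its top is visible, the top is an endpoint, and the next node is a suitable hub by (E1). If its top $h$ is hidden, take any $s\in S(h)$.

*The links among three pairwise linked nodes have a common node.* Denote them by $P_{ab},P_{bc},P_{ac}$. By Lemma 16, $P_{ab}\cap P_{ac}$ is a common initial segment from $a$ to some node $a'$. Define $b'$ and $c'$ likewise. Suppose that no node lies on all three links. Then these three initial segments are pairwise disjoint. The parts of the links from $a'$ to $b'$, from $b'$ to $c'$ and from $c'$ to $a'$ are therefore nontrivial and meet only at their ends. They form a cycle whose only possible corners are $a',b',c'$, contradicting (A).

*Every clique $Q$ with $|Q|\ge2$ lies in some $K_s$.* Fix a topological order of $G^+$. Choose $a,b\in Q$ so that the top of $P_{ab}$ is earliest in this order, and choose $s$ with $P_{ab}\subseteq T_s$. Let $c$ be any other node of $Q$, and let $m$ be common to the three links. No node is an endpoint of all three, so $m$ is hidden. Since $m\in T_s$, we have $s\leadsto m$.

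Let $R_a,R_b,R_c$ be the unique plain paths from $m$ to $a,b,c$. Each of the three links is the union of two of them. Suppose that the first edge of $R_c$ points to $m$. Since links have no colliders, the first edges of $R_a$ and $R_b$ point away from $m$. Then $m$ is the top of $P_{ab}$, while the top of $P_{ac}$ is a proper ancestor of $m$. This contradicts the choice of $a,b$. So $R_c$ starts with an edge out of $m$ and, having no collider, is directed. Thus $s\leadsto c$.

The first and last claims prove the bijection. Every common neighbor of $a_s$ and $b_s$ forms a clique with them, and only $K_s$ can contain this clique. Hence $K_s=M[a_s]\cap M[b_s]$. Conversely, if $a,b$ are adjacent and $M[a]\cap M[b]$ is complete, it is a maximal clique, because it contains every clique through $a$ and $b$. □

## 5.4 Task 3: Determine the hubs above each visible node

### 5.4.1 Proof of Theorem 12

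The union of two distinct maximal cliques is not a clique, so $a$ and $b$ exist. Let $v\in K_s\cap K_t$. It is adjacent to every other node of $K_s\cup K_t$, so $v\ne a,b$.

The link from $a$ to $v$ lies in $T_s$. It points to $v$ exactly when $s\in S(v)$, since otherwise $v$ is the parent of $s$. The same holds for $b$ and $t$. Concatenate the two links. On this walk, $v$ is a collider exactly when $s,t\in S(v)$, and all other inner nodes are hidden non-colliders. The walk is not active given $Z_{ab}$. Therefore

$$v\notin Z_{ab}\quad\text{if and only if}\quad s,t\in S(v).$$

Any two distinct hubs $s,t\in S(v)$ satisfy $v\in K_s\cap K_t$. So $\Sigma(v)$ is the union of the two-element subsets of $S(v)$, as claimed. □

## 5.5 Task 4: Intersect the signatures

**Lemma 19.** *The following hold in $G^+$.*

1. *For a hub, $S(s)=\{s\}$. For any other node $x$, the set $S(x)$ is the disjoint union of the nonempty sets $S(p)$, $p\in\mathrm{pa}(x)$. In particular, the signature of a junction has at least two elements.*
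2. *If $x\ne y$ and $S(x)\cap S(y)\ne\emptyset$, then a plain path joins $x$ and $y$, its top $z$ is hidden, and $S(x)\cap S(y)=S(z)$.*
3. *For a hidden node $h$, we have $h\leadsto x$ if and only if $S(h)\subseteq S(x)$.*

*Proof.* 1. The formulas follow from (E1). If a hub $s$ belonged to the signatures of two parents of $x$, there would be two plain paths from $s$ to $x$.

2. Take $s\in S(x)\cap S(y)$, and let $z$ be the last common node of the paths $s\leadsto x$ and $s\leadsto y$. A visible $z$ would end both paths, so $z$ is hidden. The remaining parts form a plain path with top $z$. By Lemma 16, $z$ does not depend on $s$. Hence $S(x)\cap S(y)\subseteq S(z)$. The reverse inclusion follows from $z\leadsto x$ and $z\leadsto y$.

3. The forward implication is immediate. For the converse, we may assume $x\ne h$. Part 2 gives a hidden $z$ with $z\leadsto h$, $z\leadsto x$ and $S(z)=S(h)$. If $z\ne h$, then $z\leadsto p$ for a hidden parent $p$ of $h$. So $h$ is a junction, and part 1 gives $S(z)\subseteq S(p)\subsetneq S(h)$, a contradiction. Thus $z=h$. □

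### 5.5.1 Proof of Theorem 13

By Lemma 19(3), hidden nodes with equal signatures are ancestors of each other, so they coincide.

Let $h$ be a junction and take $s\in S(h)$. Descend in $T_s$ from two children of $h$ to two leaves $u\neq v$. Their link has top $h$, so $S(u)\cap S(v)=S(h)$ by Lemma 19(2). This set has at least two elements, and by Theorem 12 it equals $\Sigma(u)\cap\Sigma(v)$.

Conversely, if $|\Sigma(u)\cap\Sigma(v)|\ge2$, this set equals $S(u)\cap S(v)$. By Lemma 19(2) it is the signature of a hidden node, and by Lemma 19(1) that node is a junction. □

## 5.6 Task 5: Obtain the pattern

### 5.6.1 Proof of Theorem 14

Let $x$ be a node treated in Step 1. Its signature is known by Theorems 12 and 13. If $h\ne x$ is hidden and $S(h)\subseteq S(x)$, then $h\leadsto x$, so $S(h)\subseteq S(p)$ for some parent $p$ of $x$. The parents of $x$ are hidden, and their signatures are disjoint nonempty subsets of $S(x)$. Since signatures identify hidden nodes, Step 1 adds exactly the edges into $x$.

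The remaining edges of $G^+$ are of two kinds. The first is an edge $v\to s$ into a hub, in which case $v\in K_s$ and $s\notin S(v)$. The second is an edge into a visible node $v$ with $S(v)=\{s\}$. In that case $\Sigma(v)=\emptyset$, and Lemma 19(1) shows that $s$ is the only parent of $v$. Conversely, if $v\in K_s$ and $s\notin\Sigma(v)$, then either $v$ is the parent of $s$ or $S(v)=\{s\}$. So Step 2 adds exactly the remaining edges, and their heads have indegree one. After Step 3 we therefore have the pattern of $G^+$.

An inserted hub has degree two, and the edge from its parent is undirected in this pattern. An original hub of degree two has both edges oriented, by condition 3 of Definition 6. Hence Step 4 deletes exactly the inserted hubs. The expansion does not change the indegree of any original node, so the result is the pattern of $G^*$. □

## 5.7 Conclusions and Discussion: the role of minimality

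**Lemma 20.** *Every non-minimal admissible network is equivalent to an admissible network with one hidden node fewer. The two networks generate the same distributions on $V$, in the sense of Theorem 9(d).*

*Proof.* Consider the following operations on a hidden node $h$.

- (R1) If $h$ has no child, delete it.
- (R2) If $h$ has exactly one child $c$, contract $h\to c$ into $c$.
- (R3) If $h$ has exactly one parent $p$, and $p$ is hidden, contract $p\to h$ into $p$.
- (R4) If $h$ is a root with exactly two children, one of which is a visible node $c$ with no other parent, reverse $h\to c$ and then apply (R2) to $h$.

If condition 1 or 2 of Definition 6 fails at some node, one of (R1)–(R3) applies. Otherwise condition 3 fails at a root with two children. The child with no other parent is visible by condition 2, so (R4) applies.

*The reversal.* In (R4), both $h$ and $c$ have indegree at most one before and after the reversal. Thus no path or cycle changes its colliders. A cycle is directed exactly when it has no collider, so acyclicity is preserved. So are (A), the links and the pattern, and hence the separators and (B). It remains to treat (R1)–(R3).

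*Acyclicity and (A).* Deletion creates no cycle. Contraction creates no parallel edges, since there are no triangles. Consider a cycle through the merged node $m$, and lift it to the original network by reinserting the contracted edge when necessary.

In (R2), all other edges at $h$ are incoming. If both edges of the cycle at $m$ come from $h$, then $h$ and $m$ are both colliders. Otherwise $c$ has the same visibility and collider status as $m$, and $h$, if present, is not a corner.

In (R3), the nodes $p,h,m$ are hidden. If both edges come from the same node, that node has the collider status of $m$. Otherwise the edge from $h$ is outgoing, and none of $p,h,m$ is a collider.

In every case the lifted cycle has the same numbers of colliders and corners. Hence the new graph is a DAG satisfying (A).

*Equivalence and (B).* Put $F(x)=\{v\in V:x\leadsto v\}$ for hidden $x$, and $F(x)=\{x\}$ for visible $x$. Then $u\Rightarrow v$ exactly when $v\in F(x)$ for some child $x$ of $u$. Also, $u\Leftrightarrow v$ exactly when the distinct nodes $u,v$ lie in a common $F(x)$.

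The operations preserve $F$ on the surviving nodes. In (R1), $F(h)=\emptyset$. In (R2), $F(h)=F(c)$, and the parents of $h$ become parents of $c$. In (R3), $F(h)\subseteq F(p)$, and $h$ has no visible parent. So both relations, and with them the link graph, are unchanged. By Lemma 17 the separators are unchanged too, and (B) is preserved.

*Distributions.* In (R1), sum out $h$. In (R2), sum $h$ into the conditional distribution of $c$, and for the converse let $h$ copy its parents. In (R3), let the merged variable be the pair $(p,h)$, and for the converse let $h$ copy $p$. Finally, a distribution factorizes over a DAG exactly when it satisfies all of its $d$-separations [20]. So DAGs with the same pattern generate the same distributions, which covers the reversal. □

### 5.7.1 Proof of Theorem 9

Repeated use of Lemma 20 gives a minimal admissible network equivalent to $G$. Let $G^*$ be any such network. In an admissible network, $M$ joins exactly the pairs without a separator. Hence the output of Task 1 for $G$ is also valid for $G^*$. By Theorems 11–14, Tasks 2–5 turn this one output into the pattern of $G^*$, which therefore does not depend on the choice of $G^*$. A non-minimal admissible network reaches a minimal one by losing at least one hidden node. This proves (a).

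Theorems 11 and 13 give at most $\binom n2$ hubs and at most $\binom n2$ junctions. Tasks 2–5 thus consist of polynomially many operations on sets of polynomial size, which proves (b). Part (c) follows from Theorem 10, since Algorithm 1 runs in polynomial time. For (d), reduce both networks by Lemma 20. The resulting minimal networks have the same pattern, so they generate the same distributions. □

## 5.8 Conclusions and Discussion: sharpness

### 5.8.1 Proof of Theorem 15

(a) Give each pair among three visible nodes its own hidden parent. This network is minimal, and its only cycle has exactly three corners, all colliders. All pairs are linked, so (B) holds and no independence statement is true. No statement is true either in the minimal polytree where the three nodes share one hidden parent.

(b) Let $V=\{e,a,x,y,c\}$ and $L=\{h\}$. Both networks contain $a\to x\to y\to c\leftarrow h$. Add $e\to a\leftarrow h$ to obtain $G_1$, and add $a\to h\to e$ to obtain $G_2$. Both are minimal, and their only cycle has the corners $a,x,y,c$. In $G_2$ this cycle has the visible fork $a$, so $G_2$ is admissible. The skeletons differ. We check equivalence using the path form of $d$-separation.

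- Paths between nodes of $\{a,x,y,c\}$ lie on the cycle, whose only collider in both networks is the childless node $c$.
- The nodes $e,a$ are linked in both networks.
- The nodes $e,c$ are linked in $G_2$. In $G_1$, the directed path from $e$ to $c$ is open if $Z$ avoids $\{a,x,y\}$, and $e\to a\leftarrow h\to c$ is open otherwise.
- There are two paths from $e$ to $x$, and two from $e$ to $y$. The one using $a\to x$ has no collider and has the same visible nodes in both networks. The other is open only if $c\in Z$. In that case its additional collider $a$ in $G_1$ has a descendant in $Z$, so the path is open in $G_1$ exactly when it is open in $G_2$.

(c) Let $H$ consist of the fully visible paths $u\leftarrow b_i\leftarrow a_i\to v$ for $i=1,\dots,k+1$. Obtain $H'$ by adding a hidden parent $h$ of $u$ and $v$. Every cycle has exactly the colliders $u,v$, and contains some visible fork $a_i$ together with $b_i$. So both networks are minimal and admissible, and their patterns differ.

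Let $|Z|\le k$, and choose $i$ with $a_i,b_i\notin Z$. Every active walk of $H$ is active in $H'$. Conversely, by Lemma 17, a shortest active walk of $H'$ uses $h$ only in the link $u\leftarrow h\to v$. Replacing each use by $u\leftarrow b_i\leftarrow a_i\to v$ gives an active walk of $H$.

(d) Let $P$ be the polytree in which one hidden root $h$ is the parent of all visible nodes. Obtain $P_{ab}$ by reversing the edges $h\to a$ and $h\to b$. For $n\geq4$, these polytrees are minimal and have distinct patterns. No independence between nonempty sets holds in $P$. In $P_{ab}$, every pair other than $\{a,b\}$ is linked, and any nonempty conditioning set opens $a\to h\leftarrow b$. Hence $\mathcal I(a,\emptyset,b)$ is the only test that distinguishes $P_{ab}$ from $P$.

A deterministic algorithm must therefore perform all $\binom n2$ of these tests on $P$. Suppose that a randomized algorithm performs the test for $\{a,b\}$ with probability $\pi$ on $P$. Then, on $P_{ab}$, it outputs the pattern of $P$ with probability at least $2/3-\pi$. This probability is at most $1/3$, so $\pi\ge1/3$. Summing over the pairs completes the proof. □
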